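\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\newcommand{\bW}{\mathbf W}
\newcommand{\bT}{\mathbf T}
\newcommand{\bE}{\mathbf E}
\newcommand{\bU}{\mathbf U}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bF}{\mathbf F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{The Price of Direct Ordered Grouping in Linear Models\\ with Unobserved Variables and Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
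\maketitle

\begin{abstract}
A linear model with unobserved variables and measurement error is identified up to its ancestral ordered grouping (AOG) class under conventional faithfulness, and up to its finer direct ordered grouping (DOG) class under a stronger faithfulness assumption. Both assumptions hold almost surely. We show that their finite-sample costs can nevertheless differ exponentially, and we determine the exponent. The gap is governed by a graphical quantity $Q$. At degree $d$, its largest value is of order $3^{d/3}$ with confounding or measurement error alone, and $9^{d/3}$ with both. For every diagram of bounded depth with random coefficients, inverse-polynomial accuracy in the mixing matrix recovers the AOG class, and accuracy $Q$ times finer recovers the DOG class. This is tight. On diagrams of depth three whose AOG class is learnable from polynomially many samples, detecting one edge of constant strength takes $Q^2$ samples, up to polynomial factors. Our algorithm runs in time $Q$ times a polynomial. We also show that DOG recovery is NP-hard under randomized reductions, even from the exact mixing matrix of a faithful model.
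\end{abstract}

\section{Introduction}

Linear models with independent non-Gaussian noise allow a causal diagram to be learned from observational data \citep{shimizu}. When some common causes are unobserved, or some variables are measured with error, the data typically still determine the mixing matrix. Several causal models may, however, share that matrix \citep{hoyer,zhang,saleh}. Faithfulness assumptions are then used to choose among them \citep{adams,yang22}.

\citet{yang24} treat both difficulties in one model, the linear LV-SEM-ME. If no total effect vanishes, the model is identified up to its AOG class. If certain ranks also take their generic values, it is identified up to its DOG class, which fixes the unlabeled diagram. Since both assumptions hold almost surely, the refinement is free at the population level. In their Remark~1, the authors suggest that the first assumption may be easier to use in finite samples, where near-cancellations look like exact ones. They do not quantify this. Their algorithm finds the DOG class by listing the whole AOG class, which can be exponentially large even at bounded degree.

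Later work has extended both identification and estimation. \citet{schkoda} recover the mixing matrix from cumulants and count its sparsest representations. \citet{cai} give a finite-sample procedure for the sparsest diagram, and \citet{dai} characterize equivalence under arbitrary latent structure. These identification results hold for generic parameters. To our knowledge, the amount of data needed to exploit that genericity has not been determined.

In this work, we settle the question raised by the remark. We draw the coefficients at random, as the remark does, and introduce a graphical quantity $Q$ that counts the competing explanations for one missing edge. We prove three results.
\begin{itemize}
\item \emph{An upper bound for every diagram.} Up to factors that are polynomial at bounded depth, the DOG class needs a mixing matrix at most $Q$ times more accurate than the AOG class does. It can be found in time $Q\cdot\mathrm{poly}(p)$, where $p$ is the number of variables (Theorems~\ref{thm:upper} and~\ref{thm:alg}).
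\item \emph{A matching lower bound for every procedure.} On diagrams that maximize $Q$ for their degree, polynomially many samples suffice for the AOG class. Deciding whether one edge is present takes $Q^2$ samples, up to polynomial factors (Theorem~\ref{thm:lower}). At degree $d$ this is $9^{d/3}$ for either difficulty alone and $81^{d/3}$ for both, so the two costs multiply.
\item \emph{A computational lower bound.} Under standard hypotheses, time exponential in the degree is needed even with infinite data (Theorem~\ref{thm:hard}).
\end{itemize}

The statistical lower bound differs from the classical cautions about faithfulness. It holds for typical coefficients, whereas \citet{robins} use worst-case ones. It applies to every procedure, whereas \citet{uhler} measure how often a sufficient condition for particular algorithms fails. On the computational side, the closest works are \citet{cai}, whose edge test for confounded models searches over candidate effects of mediators, and \citet{li}, who encodes subset sum as a missing edge in a multi-environment model. Section~\ref{sec:alg} describes what we add to each.

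Section~\ref{sec:model} describes the model. Section~\ref{sec:stat} contains the finite-sample analysis, and Section~\ref{sec:alg} the algorithm and its limits. Section~\ref{sec:iv} applies the results to instrumental variables, and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Model Description}\label{sec:model}

\paragraph{Notations} $Pa(U)$ and $An(U)$ are the parents and the proper ancestors of $U$. Matrices are bold. Numbered results of \citet{yang24} refer to the revised version of that paper.

\begin{definition}[Canonical linear LV-SEM-ME; \citealp{yang24}]
An acyclic diagram has \emph{unobserved} variables $H$, \emph{cogent} variables $V$ and \emph{mleaf} variables $Z$, which satisfy
\begin{equation}
H=N_H,\qquad V=\sum_{v\in Pa(V)}\theta_{Vv}\,v+s_VN_V,\qquad Z=\sum_{v\in Pa(Z)}\theta_{Zv}\,v .
\end{equation}
The sources $N$ are independent with unit variance. Each $H$ is a root with at least two children. Each $Z$ has no children and is measured, that is, seen with additive independent error. Each $V$ is either observed exactly, or is measured and has a child. The model is an LV-SEM if nothing is measured, and a SEM-ME if there is no $H$.
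\end{definition}

The \emph{parameters} are the edge coefficients $\theta$ and the scales $s_V$. Measurements are not drawn in the diagram. We write $p\ge2$ for the number of nodes, and $\din,\dout$ for the largest in-degree and out-degree. The \emph{depth} $L\ge1$ is the largest number of cogent variables on a directed path. The mixing matrix $\bW^*$ maps the sources (columns) to the cogent and mleaf variables (rows).

\begin{assumption}[Minimality]\label{as:min}
No unobserved $H$ has an mleaf child $Z$ such that $An(Z)\subseteq An(U)$ for every other child $U$ of $H$.
\end{assumption}

\begin{assumption}[Genericity]\label{as:gen}
A minor of $\bW^*$ vanishes only if it vanishes identically as a polynomial in the parameters.
\end{assumption}

Assumption~\ref{as:min} is the graphical form of minimality in \citet[Proposition~2]{yang24}. Assumption~\ref{as:gen} is the bottleneck faithfulness of \citet{adams}, applied to $\bW^*$. It holds almost surely and implies both faithfulness assumptions of \citet{yang24}.

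\begin{definition}[AOG and DOG; \citealp{yang24}]\label{def:groups}
The \emph{ancestral ordered group} of a cogent variable $V$ consists of $V$, each unobserved parent $H$ whose other children are descendants of $V$, and, if $V$ is measured, each mleaf child $Z$ whose other parents are ancestors of $V$. The \emph{direct ordered group} of $V$ retains
\begin{enumerate}[(i)]
\item such an $H$ if $\{V\}\cup Pa(V)\subseteq Pa(U)$ for every other child $U$ of $H$;\footnote{Condition~2 of \citet{yang24} is stated for LV-SEMs, where all children are cogent. In the joint model we let $U$ range over mleaf children too. By Proposition~\ref{prop:fill}, this gives exactly the class returned by their Algorithm~2.}
\item such a $Z$ if $Pa(Z)\subseteq\{V\}\cup Pa(V)$ and $Pa(Z)\subseteq Pa(U)$ for every other child $U$ of $V$.
\end{enumerate}
In both groupings, the remaining variables are singletons.
\end{definition}

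Below, ``group'' means ancestral ordered group. We use the following facts, which hold under the two assumptions \citep[Propositions~4 and~5]{yang24}. The rows of $\bW^*$ in one group have equal supports, and so do the columns. Given the support of $\bW^*$ and the list of measured rows, one can compute in time $O(p^3)$ the rows and columns of each group, and an order of the groups in which no edge points backward.

A \emph{choice} $\sigma$ selects one row (the center) and one column (its noise) in each group that has a cogent variable. Partition $\bW^*$ so that $\bW_{11}$ is the selected submatrix. This submatrix is triangular with nonzero diagonal. The \emph{tableau} of $\sigma$ is
\begin{equation}\label{eq:tab}
\bT^\sigma=\begin{bmatrix}\bW_{11}^{-1}&-\bW_{11}^{-1}\bW_{12}\\ \bW_{21}\bW_{11}^{-1}&\bW_{22}-\bW_{21}\bW_{11}^{-1}\bW_{12}\end{bmatrix}.
\end{equation}
It lists the equations of a model $M^\sigma$ with mixing matrix $\bW^*$, each cogent equation being solved for its noise. We index its rows by the cogent and mleaf variables of $M^\sigma$, and its columns by the cogent and unobserved ones. Entry $(V,V)$ is $1/s_V$. Any other entry $(u,v)$ is nonzero exactly when $M^\sigma$ has the edge $v\to u$. The \emph{AOG class} consists of all $M^\sigma$. The \emph{DOG class} consists of those for which $\sigma$ selects within the direct ordered groups of the true cogent variables.

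\begin{example}\label{ex}
Fix $a,b\in\{1,2,3\}$ with $ab>1$. The diagram $\cG_k$ has an observed root $I$, an observed sink $Y$, and $k$ blocks. Block $i$ has a cogent variable $V_i$, which is measured if $a>1$, together with $a-1$ mleaf and $b-1$ unobserved variables. The edges are
\[
I\to V_i\to Y,\qquad I\to Z,\quad V_i\to Z,\qquad H\to V_i,\quad H\to Z,\quad H\to Y,
\]
for all $Z$ and $H$ in block $i$. The diagram $\cG_k^+$ also has the edge $I\to Y$. Both diagrams are minimal and have depth three, and each block is a group. The DOG class has one member for $\cG_k$ and $(ab)^k$ members for $\cG_k^+$.
\end{example}

\paragraph{Problem description} An estimate $\hat\bW$ is \emph{$\delta$-accurate} if, after permuting its columns and changing their signs, every entry is within $\delta$ of $\bW^*$. We ask what accuracy, what sample size and what running time are needed to find each of the two classes.

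\section{Finite-Sample Analysis}\label{sec:stat}

\subsection{Random Parameters and Ambiguity}

A worst-case analysis would be uninformative, since coefficients can be arbitrarily close to zero or to a cancellation. We use random parameters, in the manner of smoothed analysis \citep{spielman}.

\begin{assumption}[$K$-regularity]\label{as:reg}
For some $K\ge1$, the parameters are independent, lie in $[-K,K]$, and have densities bounded by $K$.
\end{assumption}

The densities may differ and need not be known. For a failure probability $\eta\le1/2$, put $\Lambda=Kp/\eta$.

\begin{definition}[Ambiguity]\label{def:Q}
For a cogent $V$, let $a_V(v)$ count the children of $v$ among $V$ and the mleaf members of its group. Let $b_V(u)$ count the parents of $u$ among $V$ and the unobserved members of its group. The \emph{ambiguity} of the diagram is
\[
Q=\max_{u,v}\ \prod_{V:\ v\to V\to u}a_V(v)\,b_V(u).
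\]
\end{definition}

We have $\sum_Va_V(v)\le\dout$ and $\sum_Vb_V(u)\le\din$. Since $m\le3^{m/3}$ for positive integers $m$,
\begin{equation}\label{eq:Q}
Q\le3^{(\din+\dout)/3}.
\end{equation}
Likewise $Q\le3^{\din/3}$ for an LV-SEM and $Q\le3^{\dout/3}$ for a SEM-ME. Both diagrams of Example~\ref{ex} have $Q=(ab)^k$, and $\cG_k$ has $\din=bk$ and $\dout=ak$ for $k\ge2$. So $(a,b)=(3,3)$, $(1,3)$ and $(3,1)$ attain the three bounds.

\subsection{Accuracy That Suffices}

\begin{theorem}\label{thm:upper}
There are absolute constants $C_0<C_1$ with the following property. Let Assumptions~\ref{as:min} and~\ref{as:reg} hold, and let $\hat\bW$ be $\delta$-accurate, with errors that may depend on the parameters in any way. With probability at least $1-\eta$:
\begin{enumerate}[(a)]
\item If $\delta\le\Lambda^{-C_1L}$, thresholding $\hat\bW$ at $\delta$ gives the support of $\bW^*$, and hence the AOG. Equation~\eqref{eq:tab} then gives the parameters of every $M^\sigma$ to within $\Lambda^{C_0L}\delta$, up to the signs of the sources.
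\item If $\delta\le\Lambda^{-C_1L}/Q$, Algorithm~1 of Section~\ref{sec:alg}, with threshold $\tau=\Lambda^{C_0L}\delta$, returns a choice in the DOG class and its exact diagram. It uses $O(p^{11}Q)$ arithmetic operations.
\end{enumerate}
\end{theorem}

The rest of the DOG class is read off that diagram by Definition~\ref{def:groups}.

\subsection{Sample Size That Is Necessary}

We now consider Example~\ref{ex}. All sources and measurement errors are independent Laplace variables of unit variance. The scales $s_I,s_Y$, and the coefficient of $I\to Y$ if present, are independent and uniform on $[1,2]$. The other parameters are called \emph{block parameters}. The recorded variables of each block are listed in uniformly random order. A \emph{test} uses $n$ observations to decide between $\cG_k$ and $\cG_k^+$. Its \emph{risk} is the sum of its two error probabilities, averaged over the parameters. Blind guessing has risk one.

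\begin{theorem}\label{thm:lower}
Let $Q=(ab)^k$ and $k\to\infty$.
\begin{enumerate}[(a)]
\item Let the block parameters be i.i.d.\ with a known bounded density on $[-4,4]$ that is positive on $(-2,2)$. There is $c_0>0$ such that, if $n\le e^{c_0k}$, every test has risk at least $1-o(1)$.
\item Let $n\le Q^2/k^3$. For every test there are intervals of length $k^{-2}$ in $[-4,4]$ such that the test has risk at least $1-o(1)$ when the block parameters are independent and uniform on them.
\item Under any $K$-regular law, on either diagram, and for $\delta\le1$, a $\delta$-accurate estimate can be computed from $\Lambda^{O(1)}/\delta^2$ observations with probability at least $1-\eta$.
\end{enumerate}
\end{theorem}

By part~(c) and Theorem~\ref{thm:upper}(a), polynomially many samples determine the AOG and estimate every member of its class. By part~(a), exponentially many samples reveal almost nothing about whether an edge with coefficient at least one exists. This holds, for instance, for coefficients drawn uniformly from $[-4,4]$.

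Part~(b) fixes the exponent. Over $k^2$-regular laws, $Q^2/k^3$ samples do not suffice. By part~(c) and Theorem~\ref{thm:upper}(b), $Q^2k^{O(1)}$ samples do. It also follows that no method can tolerate errors above $k^{O(1)}/Q$ in the mixing matrix. Thus the factor $1/Q$ in Theorem~\ref{thm:upper} is optimal for LV-SEMs, for SEM-MEs and for the joint model.

The reason is that each of the $Q$ choices attributes a different part of the total effect of $I$ on $Y$ to the blocks. These $Q$ numbers are so dense that, at coarser accuracy, some choice appears to explain the whole effect whether or not the edge exists.

\section{Algorithm}\label{sec:alg}

\subsection{The Effect of a Wrong Choice}

Let $\bT$ be the true tableau and $\cS$ its support. Making $Z$ the center in place of $V$ is a pivot on the entry $(Z,V)$. Making $N_H$ the noise in place of $N_V$ is a pivot on $(V,H)$. A choice $\sigma$ is thus a set $P\subseteq\cS$ of pivots in distinct rows and columns. We let exchanged quantities take each other's positions, so that $\bT^\sigma$ is indexed like $\bT$. Row $V$ and column $V$ then always belong to the current center.

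A \emph{$P$-walk} from $u$ to $v$ is a sequence $u=y_0,x_1,y_1,\dots,x_\ell,y_\ell,x_{\ell+1}=v$, with $\ell\ge0$, whose \emph{steps} $(y_{i-1},x_i)$ lie in $\cS$ and in which $(y_i,x_i)\in P$ for $1\le i\le\ell$. Let $\cS_P$ be the set of pairs $(u,v)$ joined by a $P$-walk.

\begin{proposition}\label{prop:fill}
Under Assumptions~\ref{as:min} and~\ref{as:gen}, the support of $\bT^\sigma$ is $\cS_P\supseteq\cS$. Equality holds if and only if $M^\sigma$ is in the DOG class.
\end{proposition}

This is an analogue of the path description of fill-in in Gaussian elimination \citep{rose}. It refines Proposition~6 of \citet{yang24}, by which the DOG class consists of the sparsest members of the AOG class.

\subsection{DOG Recovery}

The \emph{span} of an edge is the distance between the groups of its endpoints in the order of the groups. Algorithm~1 removes spurious edges one at a time, starting from the smallest span.

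\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} DOG recovery without enumerating the AOG class.\\
\textbf{Input:} $\hat\bW$, the list of measured rows, and thresholds $\delta,\tau$ (both zero for exact input).
\begin{enumerate}
\item Shuffle the columns uniformly at random. Set entries of absolute value at most $\delta$ to zero, and compute the ordered groups. Let $\sigma$ select the first row and column of each cogent group.
\item Scan the edges $v\to u$ of $M^\sigma$ by increasing span. Here and below, tableau entries of absolute value at most $\tau$ count as zero. For each edge, try all choices obtained from $\sigma$ as follows.
\begin{enumerate}[(i)]
\item In the groups of $u$ and $v$, select arbitrarily.
\item Consider each group strictly between them whose center $V$ satisfies $v\to V\to u$. Keep the center, or replace it by an mleaf member that is a child of $v$. Keep the noise, or replace it by that of an unobserved member that is a parent of $u$.
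\item Leave all other groups unchanged.
\end{enumerate}
\item As soon as a tried choice has fewer edges than $\sigma$, adopt it and restart Step~2. If a scan ends without this happening, return $\sigma$ and its diagram.
\end{enumerate}
\hrule\medskip

\begin{theorem}\label{thm:alg}
Under Assumptions~\ref{as:min} and~\ref{as:gen}, Algorithm~1 on exact input returns a member of the DOG class. It evaluates $O(p^8Q)$ tableaux and uses $O(p^{11}Q)$ arithmetic operations.
\end{theorem}

DOG recovery is therefore polynomial at any depth when the degrees are $O(\log p)$. For $k$ disjoint confounded edges, the AOG class has $2^k$ members while $Q=2$. Searching over the mediators of one pair of variables is also the idea of the edge test of \citet{cai}. Algorithm~1 additionally handles measurement error, and the bound on its number of trials is what yields Theorem~\ref{thm:upper}(b).

\subsection{Computational Complexity}

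Call an LV-SEM \emph{well separated} if its parameters have absolute values in $[1/2,p^2]$, and every wrong choice puts a coefficient of absolute value at least $1/2$ on an edge absent from the true diagram.

\begin{theorem}\label{thm:hard}
Unless $\mathrm{NP}=\mathrm{RP}$, neither of the following problems has a polynomial-time randomized algorithm.
\begin{enumerate}[(a)]
\item Given the exact, integer mixing matrix of a generic LV-SEM (or SEM-ME) of depth three, find a member of its DOG class.
\item Given a $2^{-p}$-accurate estimate for a generic, well separated LV-SEM of depth three, find the true choice.
\end{enumerate}
Under the randomized exponential time hypothesis, problem~(a) cannot be solved in time $2^{o(\din+\dout)}$ times a polynomial in the input length.
\end{theorem}

\citet[Proposition~1]{li} uses essentially the same subset-sum encoding, for candidate columns that arise from covariance changes. The new point in part~(a) is that faithfulness does not remove the hardness. Part~(b) shows that the hardness does not rest on large numbers or near-cancellations either.

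\section{Application to Instrumental Variable Models}\label{sec:iv}

For $(a,b)=(1,2)$, the diagram $\cG_k$ has one instrument and $k$ confounded treatments, and the absence of $I\to Y$ is the exclusion restriction. For $k=1$ it is the instrumental variable model in Section~5 of \citet{yang24}, and \citet{delbianco} tests the restriction with cumulants. For general $k$, \citet{tramontano} show that the single instrument generically identifies all $k$ effects.

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that testing the restriction takes $4^k$ samples, up to polynomial factors. For $(a,b)=(2,2)$, where each treatment is measured with error and has one mleaf child, it takes $16^k$. Assuming the restriction instead of testing it does not avoid an exponential cost.

\begin{proposition}\label{prop:effect}
In the setting of Theorem~\ref{thm:lower}(a), suppose the diagram is known to be $\cG_k$. There is $c_1>0$ such that no estimator of the effect of $V_1$ on $Y$ from $n\le e^{c_1k}$ observations is consistent as $k\to\infty$.
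\end{proposition}

\section{Conclusion}\label{sec:conc}

Two faithfulness assumptions that both hold almost surely can have exponentially different costs. Passing from the AOG class to the DOG class costs at most a factor $Q$ in accuracy and in time, up to polynomial factors at bounded depth. In the worst case it costs a factor $Q^2$ in samples.

Three limits of these results should be noted. For general diagrams, the upper bound concerns the accuracy of the mixing matrix; we convert it to a sample size only on the extremal family. The factor $Q$ is sharp in the worst case, not for each diagram. We have not optimized the dependence on depth or the polynomial factors.

\appendix
\section{Proofs}

We use the Lindstr\"om--Gessel--Viennot lemma \citep{gessel}: a minor of $\bW^*$ is a signed sum, over systems of vertex-disjoint paths, of the products of the parameters on those paths. In particular, it is multilinear with coefficients $\pm1$.

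\subsection{Proof of Proposition~\ref{prop:fill}}

Partition $\bT$ so that the pivots form the diagonal of $\bT_{11}$. The tableaux $\bT$ and $\bT^\sigma$ parametrize the same linear space. Hence $\bT_{11}$ is invertible, and $\bT^\sigma$ is given by \eqref{eq:tab} with $\bT$ in place of $\bW^*$.

By Cramer's rule and the Schur determinant formula, each entry of $\bT^\sigma$ is, up to sign, a minor of $\bW^*$ divided by $\det\bW_{11}$. By genericity, it vanishes only if it vanishes as a rational function. The nonzero entries of $\bT$ are birationally equivalent to the parameters, so we may treat them as indeterminates.

Expand $\bT_{11}^{-1}$ as a Neumann series about its diagonal. Entry $(u,v)$ of $\bT^\sigma$ becomes a sum of Laurent monomials. There is one for each $P$-walk from $u$ to $v$ that has no step in $P$, and a further term $1/\bT_{uv}$ if $(u,v)\in P$. Within one entry, the sign of a term depends only on its degree in the non-pivot entries. So no terms cancel. A step in $P$ can be deleted from any walk with more than one step. Therefore the support is $\cS_P$.

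Call a pivot $(y,x)$ \emph{harmless} if $(u,x),(y,v)\in\cS$ implies $(u,v)\in\cS$. If $\cS_P=\cS$, every pivot in $P$ is harmless. Conversely, if they are all harmless, every walk can be shortened to one step.

For the pivot $(V,H)$, $u$ ranges over the children of $H$ and $v$ over $\{V\}\cup Pa(V)$. For $(Z,V)$, $u$ ranges over $V$ and its children, and $v$ over $Pa(Z)$. In both cases $u=v$ only when both equal $V$. So harmlessness is condition (i), respectively (ii), of Definition~\ref{def:groups}.\qed

\subsection{Proof of Theorem~\ref{thm:alg}}

\paragraph{Progress} Suppose the current choice has $\cS_P\ne\cS$. Take $(u,v)\in\cS_P\setminus\cS$ of smallest span, and let
\[
P'=\{(y,x)\in P:\ (u,x)\in\cS_P\text{ and }(y,v)\in\cS_P\}.
\]
Every $P$-walk from $u$ to $v$ uses a pivot, and every pivot that it uses lies in $P'$. Hence $\cS_{P\setminus P'}\subseteq\cS_P\setminus\{(u,v)\}$, and undoing $P'$ reduces the number of edges.

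We check that undoing $P'$ is among the trials for the edge $v\to u$. Since $\bT^\sigma$ is block triangular, each pivot of $P'$ lies in a group between those of $v$ and $u$, inclusive. Rule~(i) covers the two end groups. In a group strictly between them there are two cases.
\begin{itemize}
\item If $(V,H)\in P'$, then $(u,H),(V,v)\in\cS_P$. Appending the step $(V,V)$ to a walk from $u$ to $H$ gives $(u,V)\in\cS_P$.
\item If $(Z,V)\in P'$, then $(u,V),(Z,v)\in\cS_P$. Prepending the step $(V,V)$ to a walk from $Z$ to $v$ gives $(V,v)\in\cS_P$.
\end{itemize}
In both cases $v\to V\to u$ in the current diagram. The true noise occupies position $H$ in the first case, and the true center occupies position $Z$ in the second. So rule~(ii) permits undoing the pivot.

The scan therefore finds an improvement no later than at $v\to u$. If instead $\cS_P=\cS$, no improvement exists, by Proposition~\ref{prop:fill}. The algorithm stops exactly when it reaches the DOG class.

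\paragraph{Cost} No scanned edge has larger span than the shortest spurious edge. Rule~(ii) consults only entries of strictly smaller span than the scanned edge, and these agree with $\cS$. It thus generates at most $\prod_Va_V(v)b_V(u)\le Q$ combinations. Rule~(i) generates at most $p^4$. There are at most $p^2$ scans, each of at most $p^2$ edges, and a tableau costs $O(p^3)$ operations.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We begin with a standard small-ball estimate.

\begin{lemma}\label{lem:small}
Let $f$ be a multilinear polynomial of degree $\ell$ in independent variables with densities at most $K$. Let $\gamma\ne0$ be the coefficient of a monomial of degree $\ell$. Then
\[
\Pr(|f|\le\varepsilon)\le p^{\ell}\big((2K)^\ell\varepsilon/|\gamma|\big)^{1-1/p}.
\]
\end{lemma}

\begin{proof}
Let $t=1-1/p$. Each variable $x$ satisfies $\Pr(|x-z|\le r)\le2Kr$ for all $z$ and $r$, so $\E|x-z|^{-t}\le(2K)^t/(1-t)=p(2K)^t$. Write $f=xf_1+f_0$, where $x$ occurs in the given monomial. Integrating over $x$ gives $\E|f|^{-t}\le p(2K)^t\,\E|f_1|^{-t}$. After $\ell$ such steps the remaining polynomial is $\gamma$. Markov's inequality completes the proof.
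\end{proof}

All constants in $O(\cdot)$ below are absolute and do not depend on $C_1$. Genericity holds almost surely.

\paragraph{Step 1: two good events} Call a parameter \emph{local} if it is a scale or the coefficient of an edge inside a group. A path between two members of a group stays in that group. So the minors of order at most two of the diagonal blocks of $\bW^*$ involve only local parameters and have degree at most four. There are $O(p^4)$ of them.

Let $\cE$ be the event that all of these minors that are not identically zero have absolute value at least $\Lambda^{-O(1)}$. The entries of $\bW^*$ have degree at most $L+1$. Let $\cE'$ be the event that all entries that are not identically zero have absolute value at least $\Lambda^{-O(L)}$. By Lemma~\ref{lem:small}, the constants can be chosen so that each event has probability at least $1-\eta/4$. We also have $\|\bW^*\|\le\Lambda^{O(L)}$.

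\paragraph{Step 2: an expansion of the tableaux} Write $\bT=\bF+\bE$, where $\bF$ holds the entries inside groups and $\bE$ those between groups. Each nonlocal coefficient $\theta$ appears in exactly one entry of $\bE$, as $\theta$ or $-\theta/s_V$. Fix $\sigma$, partition by its pivots, and let $\bF^\sigma$ be \eqref{eq:tab} applied to $\bF$. This is the tableau of $\sigma$ in the model with all nonlocal edges deleted. Its entries are therefore, up to sign, ratios of the minors in Step~1, where the empty minor equals one. Put
\[
\bU=\begin{bmatrix}-\bF_{11}^{-1}&0\\-\bF_{21}\bF_{11}^{-1}&\mathbf I\end{bmatrix},\quad
\bJ=\begin{bmatrix}-\bF_{11}^{-1}&0\\0&0\end{bmatrix},\quad
\bU'=\begin{bmatrix}\bF_{11}^{-1}&-\bF_{11}^{-1}\bF_{12}\\0&\mathbf I\end{bmatrix}.
\]
Write the system $y=\bT x$ as $y-e=\bF x$ with $e=\bE x$. Let $x'=(y_1,x_2)$ and $y'=(x_1,y_2)$. Solving for $x_1$ gives $y'=\bF^\sigma x'+\bU e$ and $x=\bU'x'+\bJ e$. Substituting the second equation repeatedly into $e=\bE x$ yields
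\begin{equation}\label{eq:exp}
\bT^\sigma=\bF^\sigma+\sum_{\ell\ge1}\bU\bE(\bJ\bE)^{\ell-1}\bU'.
\end{equation}

The matrices $\bF^\sigma,\bU,\bJ,\bU'$ are block diagonal with respect to the groups. On $\cE$, their nonzero entries have absolute values between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$, simultaneously for all $\sigma$. The same bounds hold for the scales.

A product contributing to term $\ell$ follows a strictly monotone chain of $\ell+1$ groups. The $\ell-1$ inner groups contain pivots, and hence cogent variables. An edge between two such groups makes one cogent variable an ancestor of the other, by Definition~\ref{def:groups}. Thus $\ell\le L+1$. Moreover, a product is determined by the set of entries of $\bE$ in it, so different products give different monomials. On $\cE$ we conclude, for every $\sigma$:
\begin{enumerate}[(A)]
\item $\|\bT^\sigma\|\le\Lambda^{O(L)}$.
\item Given the local parameters, each entry of $\bT^\sigma$ is a multilinear polynomial of degree at most $L+1$ in the nonlocal ones. Each of its coefficients is either identically zero or at least $\Lambda^{-O(L)}$ in absolute value.
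\end{enumerate}

\paragraph{Step 3: proof of (a)} On $\cE'$, the nonzero entries of $\bW^*$ exceed $2\delta$ in absolute value if $C_1$ is large. So thresholding recovers the support and preserves $\delta$-accuracy. By (A), $\|\bW_{11}^{-1}\|\le\Lambda^{O(L)}$. For large $C_1$ this gives
\[
\|\hat\bW_{11}^{-1}-\bW_{11}^{-1}\|\le2\|\bW_{11}^{-1}\|^2\,\|\hat\bW_{11}-\bW_{11}\|.
\]
By \eqref{eq:tab}, every entry of every tableau is then estimated to within $\Lambda^{O(L)}\delta$. Up to sign, each parameter of $M^\sigma$ is a tableau entry, an entry of $\bW^*$, or a product of one of each. Choose $C_0$ so that $\tau=\Lambda^{C_0L}\delta$ bounds all these errors.

\paragraph{Step 4: proof of (b)} Consider the run of Algorithm~1 on the exact matrix, with the same order of columns. Because of the shuffle, this order is uniform and independent of the parameters. By Proposition~\ref{prop:fill}, the diagram and the order determine all choices tried. Conditionally on the order, they form a fixed list of $O(p^8Q)$ choices.

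Apply (B) and Lemma~\ref{lem:small}, with $\varepsilon=2\tau$, to each entry of these tableaux that is not identically zero. The probability that $\cE$ holds and one of them has absolute value at most $2\tau$ is at most
\[
O(p^{10}Q)\,p^{L+1}\Big(\Lambda^{O(L)-C_1L}/Q\Big)^{1-1/p}\le Q^{1/p}\,\Lambda^{O(L)-C_1L/2}.
\]
By \eqref{eq:Q}, $Q^{1/p}\le3$. So the bound is below $\eta/2$ for large $C_1$. Outside this event, and on $\cE\cap\cE'$, thresholding gives the exact support of every tableau in the list. By induction the noisy run equals the exact run, and Theorem~\ref{thm:alg} applies.\qed

\subsection{Proof of Theorem~\ref{thm:lower} and Proposition~\ref{prop:effect}}

\subsubsection{Reduced form}

Order the sources of each block uniformly at random, as is already done for its rows. Before measurement error, the variable in row $r$ of a block is $\alpha_rI+\sum_cA_{rc}N_c$. The outcome is
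\[
Y=wI+\sum_{\text{blocks}}\sum_c\beta_cN_c+s_YN_Y .
\]
For block $i$, let $\Omega_i=(A,\alpha,\beta)$, and let $\sigma_i=(r,c)$ be the position of the true center and its noise. The $ab+a+b$ parameters of the block are
\begin{equation}\label{eq:phi}
A_{rc},\ \ A_{rj},\ \ \alpha_r,\ \ \frac{A_{zc}}{A_{rc}},\ \ \frac{\beta_c}{A_{rc}},\ \ A_{zj}-\frac{A_{zc}A_{rj}}{A_{rc}},\ \ \alpha_z-\frac{A_{zc}\alpha_r}{A_{rc}},\ \ \beta_j-\frac{\beta_cA_{rj}}{A_{rc}},
\end{equation}
for $z\ne r$ and $j\ne c$. This map $\Phi_{rc}$ is a diffeomorphism on $\{A_{rc}\ne0\}$. If $h$ is the coefficient of $I\to Y$, then
\[
w=S+h,\qquad S=\sum_{i=1}^k\phi(\Omega_i,\sigma_i),\qquad \phi(\Omega,(r,c))=\frac{\alpha_r\beta_c}{A_{rc}} .
\]
Each summand is a product of two edge coefficients. In (a) and (b) it is thus at most $16$ in absolute value.

The sources are identically distributed. So, given $\Omega_1,\dots,\Omega_k,s_I,s_Y$, the law $P_w$ of the sample depends on the $\sigma_i$ and on $h$ only through $w$. Shifting a unit-variance Laplace law by $\Delta$ gives Kullback--Leibler divergence at most $\Delta^2$. Conditioning on all sources except $N_Y$, and using Pinsker's inequality and $s_I/s_Y\le2$, we obtain
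\begin{equation}\label{eq:tv}
\mathrm{TV}(P_w,P_{w'})\le\sqrt{2n}\,|w-w'|.
\end{equation}

\subsubsection{A bounded shift cannot be detected}

Suppose the blocks are i.i.d., and define
\[
\psi(t)=\E\,\big|\E[e^{\mathrm it\phi(\Omega_1,\sigma_1)}\mid\Omega_1]\big|^2 .
\]
The next lemma is a second-moment argument of the kind used for dense random subset sums \citep{naor}.

\begin{lemma}\label{lem:shift}
Suppose $\psi(t)\le e^{-\lambda\min(t^2,1)}$ for a fixed $\lambda>0$, and $\psi(t)^k\le\Psi\le1/k$ for $|t|\ge k^2$. Let $\mathbb P_h$ be the joint law of the $\Omega_i$, the scales $s_I,s_Y$ and the sample, when $w=S+h$. If $n\le4/(k^3\Psi^2)$, then $\mathrm{TV}(\mathbb P_0,\mathbb P_h)=O(k^{-1/8})$ uniformly in $|h|\le16$.
\end{lemma}

\begin{proof}
Let $\varepsilon=k\Psi\le1$, and let $\xi$ be independent and uniform on $[-\varepsilon,\varepsilon]$. By \eqref{eq:tv}, adding $\xi$ to $w$ changes either law by $O(k^{-1/2})$ in total variation. Let $q$ be the conditional density of $S+\xi$ given the $\Omega_i$. It now suffices to bound $\E\|q-q(\cdot-h)\|_1$.

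By Plancherel's theorem and the independence of the blocks,
\[
\E\|q-q(\cdot-h)\|_2^2=\frac1{2\pi}\int\psi(t)^k\,|1-e^{\mathrm ith}|^2\,|\E e^{\mathrm it\xi}|^2\,dt .
\]
The range $|t|\le1$ contributes $O(\int t^2e^{-\lambda kt^2}dt)=O(k^{-3/2})$. The range $1<|t|<k^2$ contributes $O(k^2e^{-\lambda k})$. The remaining range contributes at most $4\Psi/(2\varepsilon)=2/k$. The total is $O(1/k)$.

The conditional variance of $S$ is at most $256k$. By Chebyshev's inequality, both densities have mass $O(k^{-1/2})$ outside an interval of length $k^{3/4}$ centered at the conditional mean. On that interval, Cauchy--Schwarz bounds the expected $L^1$ distance by $O(k^{3/8}k^{-1/2})$.
\end{proof}

The first hypothesis of the lemma holds whenever $\Omega_1$ has a density and does not almost surely determine $\sigma_1$. To see this, let $\sigma,\sigma'$ be conditionally independent copies of $\sigma_1$ given $\Omega_1$, and put $D=\phi(\Omega_1,\sigma)-\phi(\Omega_1,\sigma')$. Then $\psi(t)=\E\cos(tD)$. The event $\sigma\ne\sigma'$ has positive probability. For each pair of distinct values, $D$ is a nonconstant rational function of $\Omega_1$, so its law on this event is absolutely continuous. Hence $\psi(t)<1$ for $t\ne0$, and $\psi(t)\to\Pr(\sigma=\sigma')<1$ as $|t|\to\infty$. Since $D$ is bounded and not almost surely zero, $1-\psi(t)$ is of order $t^2$ near zero. These three facts give the hypothesis.

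\subsubsection{Proof of (a) and of Proposition~\ref{prop:effect}}

If all entries of $\Omega$ are near $1$, then every number in \eqref{eq:phi} is near $0$ or $1$, for each $(r,c)$. On this open set, every value of $\sigma_1$ has positive conditional probability. So Lemma~\ref{lem:shift} applies with $\Psi=e^{-\lambda k}$ and $n\le e^{\lambda k}$, for large $k$. Averaging over $h\in[1,2]$ shows that the laws of the sample under $\cG_k$ and $\cG_k^+$ are $o(1)$ apart. This proves (a).

For Proposition~\ref{prop:effect}, condition on $(\Omega_1,\sigma_1)$. Apply the lemma to the other $k-1$ blocks, with $h=\phi(\Omega_1,\sigma_1)$. Its proof uses the sample only through \eqref{eq:tv}, so the extra fixed block is immaterial. Given $\Omega_1$, the sample is therefore within $o(1)$ of being independent of $\sigma_1$. On a set of $\Omega_1$ of fixed positive probability, two values of $\sigma_1$ have conditional probabilities bounded below, and their effects $\beta_c/A_{rc}$ differ by at least a constant. Hence no estimator is consistent.\qed

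\subsubsection{Proof of (b)}

Let $\mu$ be the image under $\Phi_{11}$ of the uniform law on $[1,2]^{ab+a+b}$. Its coordinates lie in $[-3,2]$. First draw the parameters of each block from $\mu$. After the random reordering, $\Omega_i$ is still uniform, and $\sigma_i$ is uniform and independent of $\Omega_i$. Thus $\Pr(\sigma=\sigma')=1/(ab)$.

If $\sigma=(r,c)\ne\sigma'$, then $A_{rc}$ enters $D$ only through $\alpha_r\beta_c/A_{rc}$. Given all other entries, this term has a monotone density on an interval, bounded by $4$. Its characteristic function is therefore at most $8/|t|$ in modulus. So $\psi(t)\le1/(ab)+8/|t|$, and $\psi(t)^k\le2/Q$ for $|t|\ge k^2$ and large $k$. By Lemma~\ref{lem:shift} with $\Psi=2/Q$, every test has risk at least $1-o(1)$ when $n\le Q^2/k^3$.

It remains to make the parameters independent. The density of $\mu$ is smooth on a diffeomorphic image of a closed cube, and zero outside it. So translating $\mu$ by $z$ changes it by $O(\|z\|)$ in total variation. Add to every block parameter an independent uniform variable on $[-k^{-2}/2,k^{-2}/2]$. This changes the joint law of the $k$ blocks by $O(1/k)$. The new law is a mixture of the product laws in the statement. Since the risk under the mixture is at least $1-o(1)$, the same holds under some component.\qed

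\subsubsection{Proof of (c)}

We use a method of moments; compare \citet{schkoda}. The covariances with $I$ give $|s_I|$, $w$ and all $\alpha_r$. Let $R_r$ and $R_Y$ be the residuals of the recorded variable in row $r$ and of $Y$ after regression on $I$. In a given block put $x_c=A_{1c}$. The Laplace cumulants $\kappa_2,\kappa_4,\kappa_6$ equal $1,3,30$.

For $j=1,\dots,b$, take the joint cumulant of $2j-1$ copies of $R_1$ with $R_1$, with $R_r$ for $r\ne1$, and with $R_Y$. After division by $\kappa_{2j}$, these equal
\[
\sum_cx_c^{2j}+\mathbf 1\{a>1\},\qquad \sum_cx_c^{2j-1}A_{rc},\qquad \sum_cx_c^{2j-1}\beta_c .
\]
By Newton's identities, the first sums give the $x_c^2$ as the roots of a polynomial of degree $b\le3$. Fix the signs of the columns by $x_c>0$. The other sums are then Vandermonde systems for $A_{rc}$ and $\beta_c$. Finally, $s_Y^2=\mathrm{Var}(R_Y)-\sum\beta_c^2$, where the sum is over all blocks.

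Each of $s_I$, $s_Y$, $x_c$ and $x_c\pm x_{c'}$ ($c\neq c'$) is a nonzero multilinear polynomial of degree at most two with coefficients $\pm1$. By Lemma~\ref{lem:small}, they all exceed $\Lambda^{-O(1)}$ in absolute value with probability at least $1-\eta/2$. On this event the roots are simple and separated, and all denominators are at least $\Lambda^{-O(1)}$. So the map from moments to $\bW^*$ is $\Lambda^{O(1)}$-Lipschitz on a neighborhood of radius $\Lambda^{-O(1)}$.

The map uses $O(k)$ moments of order at most six. Their sample versions have variance at most $\Lambda^{O(1)}/n$. Chebyshev's inequality and a union bound complete the proof.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}

\paragraph{Construction} Consider equations $\sum_{i=1}^k\alpha_{ij}x_i=t_j$, $j=1,\dots,m$, in unknowns $x_i\in\{0,1\}$, with integers $\alpha_{ij}\ge0$ and $t_j\ge1$. Let $B=1+\sum_{i,j}\alpha_{ij}$. Take the mixing matrix of the observed variables
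\[
I_j=N_j,\qquad V_i=\sum_j\alpha_{ij}N_j+N_{i,0}+N_{i,1},
\]
\[
Y=\sum_j\Big(t_j+B\sum_i\alpha_{ij}\Big)N_j+\sum_i\big(BN_{i,0}+(B+1)N_{i,1}\big)+N_Y .
\]
A choice is a vector $x$ that names $N_{i,x_i}$ as the noise of $V_i$. It gives $V_i\to Y$ the coefficient $B+x_i$, and the edges out of unobserved variables coefficients $\pm1$. It gives $I_j\to Y$ the coefficient $t_j-\sum_i\alpha_{ij}x_i$. So if the system has a unique solution $x^*$, then $x^*$ is the unique sparsest choice.

We obtain uniqueness from the isolation lemma \citep{mvv}: with independent weights $\omega_i$ uniform on $\{1,\dots,2k\}$, a nonempty family of subsets of $\{1,\dots,k\}$ has a unique lightest member with probability at least $1/2$. Add the equation $\sum_i\omega_ix_i=t_0$, for each $t_0\le2k^2$ in turn. If the original system is solvable, then with probability at least $1/2$ one of the new systems has a unique solution.

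Run the supposed algorithm on each matrix with a time limit, and check its answer. This decides solvability with one-sided error, provided that uniquely solvable systems give valid inputs. We verify this for each problem.

\paragraph{Proof of (a)} Start from a Subset Sum equation. Multiply it by $2k^2+1$ and add the weight equation. This merges the two into one equivalent equation, so $m=1$ and all $\alpha_i\ge1$. Suppose it has a unique solution $x^*$. The model of $x^*$ has diagram $\cG_k$ with $(a,b)=(1,2)$, and our matrix has the generic support for that diagram. We must show that the model is generic.

Expand a minor repeatedly along rows or columns with at most one nonzero entry. Either the support forces it to vanish, or it is a nonzero multiple of the determinant of a submatrix with at least two nonzero entries in every row and column. If this submatrix is nonempty, its rows are $Y$ and $\{V_i:i\in R\}$ for some $R\ne\emptyset$. Its columns are among the source of $I$ and the $N_{i,0},N_{i,1}$ with $i\in R$. There are two cases.
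\begin{itemize}
\item The source of $I$ is absent. Then there are $2|R|$ columns, so $|R|=1$ and the determinant is $\pm1$.
\item The source of $I$ is present. Then there is exactly one column $N_{i,x_i}$ for each $i\in R$. Up to sign, the determinant is
\[
t+B\sum_{i\notin R}\alpha_i-\sum_{i\in R}\alpha_ix_i .
\]
This is positive unless $R=\{1,\dots,k\}$, and then it vanishes only for $x=x^*$. That minor vanishes identically on $\cG_k$, since it is a multiple of the coefficient of $I\to Y$.
\end{itemize}
The model is thus generic, and an algorithm for (a) solves Subset Sum.

Here $\din+\dout=3k$. A running time of $2^{o(\din+\dout)}$ times a polynomial would solve Subset Sum on $k$ numbers in time $2^{o(k)}$ times a polynomial. By the standard linear-size reduction from 3-SAT and the sparsification lemma \citep{ipz}, this contradicts the randomized exponential time hypothesis.

For SEM-MEs, transpose the matrix. This reverses the edges and turns unobserved variables into mleaf variables \citep[Theorem~1]{yang22}. It gives $\cG_k$ with $(a,b)=(2,1)$ and the same minors.

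\paragraph{Proof of (b)} Start from Exact Cover, where $\alpha_{ij}\in\{0,1\}$ and $t_j=1$, and keep the weight equation separate. Then $p=m+2k+1$ and $B+2\le p^2$. If $x^*$ is the unique solution, the parameters of its model have absolute values in $[1,p^2-1]$. Every other choice gives some edge $I_j\to Y$ a nonzero integer coefficient.

Generic parameters are dense. So an arbitrarily small perturbation of this model, on the same diagram, is generic and well separated. Our integer matrix is a $2^{-p}$-accurate estimate for such a perturbation, and the algorithm must return $x^*$.\qed

\end{document}
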